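# Fast-Sampled Command Governors that Recover Robustly Admissible Time-Varying Commands without Preview

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Reference Governors (RGs) and Command Governors (CGs) [1] are placed between an operator and a stabilized system, and alter the operator's command when state and control constraints require it. A governor should keep the system safe, and it should hand control back once the danger has passed.

The classical theory guarantees the second property for commands that become constant [2–4]. Garone and Kolmanovsky [5] showed that this guarantee survives inexact optimization and a non-invariant safe set, because a rejected update can always be replaced by the previous command. Pilots and planners, however, rarely keep their commands constant.

Results for time-varying commands rely on additional structure. Anti-windup theory restores the unconstrained response of linear plants with input saturation [6]. The predictive tracking scheme of [7] uses preview of a periodic target, and the regret bounds of [8] concern linear systems. Safety filters can fail to return even to a constant set-point [9, 10]. For finite-state systems, shields with a bounded recovery time can be synthesized when they exist [11].

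This Note shows that control can be handed back for general nonlinear systems, with no preview and no model of the command. The safe set is compact, but need not be convex or invariant. The model is exact and continuous. Stability is assumed only for constant commands, whose equilibria must be strictly safe and connected to one another.

We call a command robustly admissible on an interval if, from *some* safely reachable state, it could be applied unchanged despite disturbances of total size $\delta$ in any $k$ consecutive samples. The governor is told neither the state nor the interval. Sampling must be fast enough that the state moves by less than $\delta$ per step on the safe set. Under these conditions the results are as follows.

1. A single causal governor modifies at most $(2M+1)kN$ samples of every such interval, however long. Here $N$ bounds the length of a transfer maneuver, and $M$ is a covering number of the reachable set. For commands fixed in advance, randomization lowers the expected number to $(3+2\ln M)kN$.
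2. The conventional CG does not have this property in general, nor does any feedback of the state, the current command and the previously applied command.
3. For deterministic governors, separate examples show that the sampling condition is sharp within a factor of two, that the factor $kN$ is needed, and that the bound must be exponential in the state dimension. For randomized governors, linear growth with the dimension is optimal.

To our knowledge, this is the first recovery guarantee of this generality. Several ingredients are borrowed. Safety comes from the hold logic of [4, 5]. Buffering and retiming a command appear in runtime enforcement [12] and path following [13], and catching up along a recorded track is a familiar pursuit strategy. Candidates are tried in turn as in switching adaptive control [14]. The harmonic bound for a random order and the coupon-collector lower bound are the standard arguments for task systems and paging [15, 16].

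Section II states the problem, and Section III explains why the existing schemes do not solve it. Section IV presents the new governor and its guarantees. Section V gives the worst-case examples, and Section VI concludes.

## II. Preliminaries

Consider a closed-loop system with constraints,

$$x(t+1)=f(x(t),v(t)),\qquad (x(t),v(t))\in\mathcal C\quad\text{for all } t\in\mathbb Z_{\ge0},\tag{1}$$

where $x(t)\in\mathbb R^n$ is the state and $v(t)\in\mathbb R^m$ is the applied command. A *governor* selects $v(t)$ from the desired commands $r(0),\dots,r(t)$, possibly at random, so that the constraints hold. A sample is *modified* if $v(t)\ne r(t)$. The command is *recovered* if only finitely many samples are modified. Intervals consist of integers, and $\|\cdot\|$ is any fixed norm.

Let $O_\infty$ be the set of pairs $(x,v)$ whose response to the constant command $v$ satisfies the constraints at all times. Given a safe set $P\subseteq O_\infty$, the conventional CG applies the command closest to $r(t)$ such that $(x(t),v)\in P$. Write $P_v=\{x:(x,v)\in P\}$ and $R=\{v:P_v\neq\emptyset\}$. The following assumptions are made.

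- **A1** The map $f$ is continuous, and $P\subseteq O_\infty$ is compact.
- **A2** Each $v\in R$ has an equilibrium $x_v$, continuous in $v$. The response to the constant command $v$ converges to $x_v$ from every point of $P_v$.
- **A3** There is $\varepsilon>0$ such that $P_v$ contains the closed ball of radius $\varepsilon$ about $x_v$, for all $v\in R$.
- **A4** Any two points of $R$ are joined by a finite chain in $R$ whose consecutive equilibria are less than $\varepsilon$ apart.

Assumption A4 holds whenever $R$ is connected. Relative to [5], convexity is dropped. Continuity and compactness are added, and A3 is required for every command that occurs in $P$. The system starts at rest, with $v(-1)=v_0\in R$ and $x(0)=x_{v_0}$.

A sequence of applied commands is *certified* if, at each $t$,

$$x(t)\in P_{v(t)}\qquad\text{or}\qquad v(t)=v(t-1).\tag{2}$$

As observed in [4, 5], such a sequence keeps $(x(t),v(t))$ in $O_\infty$, and hence in $\mathcal C$, even if $P$ is not invariant. The sequence is *strictly certified* if (2) holds with the interior of $P_{v(t)}$. Let $Z$ be the set of states reached from $x(0)$ by finite strictly certified sequences.

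**Definition 1.** Let $\delta>0$, $k\in\mathbb Z_{>0}$ and $I=[t_0,t_1]$, with $t_1\le\infty$. The command $r$ is *$(\delta,k)$-admissible on $I$ from the state $y$* if $(\tilde x(t),r(t))\in P$ for all $t\in I$ and every disturbed response

$$\tilde x(t_0)=y+e(t_0),\qquad \tilde x(t+1)=f(\tilde x(t),r(t))+e(t+1),\tag{3}$$

in which the norms $\|e(t)\|$ sum to at most $\delta$ over any $k$ consecutive instants. It is *$(\delta,k)$-admissible on $I$* if this holds for some $y\in Z$.

The state $y$ need not be related to the actual state at time $t_0$. The definition says that a suitably prepared system could follow the operator with a margin. Below, $y(t)$ denotes the solution of (3) with $e=0$.

**Lemma 1.**

1. *Let $r$ be $(\delta,k)$-admissible on $I$ from $y$. If $s\in I$ and $\|y'-y(s)\|\le\eta<\delta$, then $r$ is $(\delta-\eta,k)$-admissible on $[s,t_1]$ from $y'$.*
2. *If $r$ is $(\delta,k)$-admissible on $I$ from $y\in Z$, then $y(t)\in Z$ for $t_0\le t\le t_1+1$.*
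3. *Suppose there are $\mu>0$ and $\rho\in[0,1)$ such that, for all $t\in I$ and $\|x-y(t)\|\le\mu$,*
$$(x,r(t))\in P,\qquad \|f(x,r(t))-y(t+1)\|\le\rho\|x-y(t)\|.$$
*Then, for every $k$, the command is $(\mu(1-\rho^k),k)$-admissible on $I$ from $y$.*

*Proof.* 1) Take $e=0$ before time $s$, and add $y'-y(s)$ to $e(s)$.

2) Disturbances acting only at time $t$ show that $y(t)$ is interior to $P_{r(t)}$. Hence $r$ extends a strictly certified sequence that ends at $y$.

3) By induction, $\|\tilde x(t)-y(t)\|\le\sum_{j=0}^{t-t_0}\rho^j\|e(t-j)\|$. Grouping the terms in blocks of $k$ bounds this sum by $\delta/(1-\rho^k)=\mu$. ∎

Thus every strictly safe, locally contracting response is robustly admissible. The sampling rate enters through

$$b=\max_{(x,v)\in P}\|f(x,v)-x\|.\tag{4}$$

Suppose that (1) samples, with period $h$, a differential equation whose speed is at most $V$. Then $b\le Vh$. If Lemma 1.3 holds with $\rho=e^{-\lambda h}$, any $k>V/(\lambda\mu)$ gives $\delta>b$ for all small $h$.

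The objective is to recover every command that is eventually $(\delta,k)$-admissible with $\delta>b$, and to bound the number of modified samples.

## III. Limits of the Existing Schemes

Consider the scalar system

$$x(t+1)=0.99\,x(t)+0.01\,v(t),\qquad x(0)=v(-1)=0.3,\tag{5}$$

$$\mathcal C=\{(x,v)\in[-1,2]\times[0,1]:\ v\le0.6\ \text{ or }\ x\ge0.5\}.$$

It can be read as an engine that may run at high power only when warm. The set $\mathcal C$ is invariant for each fixed $v$, so we take $P=O_\infty=\mathcal C$. Assumptions A1–A4 hold with $\varepsilon=0.1$, and $b=0.02$. The safe commands at each state form an interval, so the convergence theory for constant commands in [5] applies as well.

**Theorem 1.** *Suppose that a governor for (5) has either of the following properties:*

1. *it applies $v(t)=r(t)$ whenever $(x(t),r(t))\in P$;*
2. *it has the form $v(t)=\varphi(x(t),v(t-1),r(t))$, for an arbitrary function $\varphi$.*

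*Then some command that is $(0.03,20)$-admissible on $[0,\infty)$ is not recovered.*

*Proof.* Let $r$ repeat the pattern $0,1,1,1$. Its periodic response has mean $0.75$ and moves by at most $0.01$ per step, so it lies in $[0.72,0.78]$. Every point of this interval belongs to $Z$: apply $0.6$ until $x>0.5$, and then a suitable constant for long enough. Since $0.2(1-0.99^{20})>0.03$, Lemma 1.3 with $\mu=0.2$ shows that $r$ is $(0.03,20)$-admissible.

Suppose that $0<x(4j)\le0.46$ and $v(4j)=0$. The state then stays in $(0,0.5)$ during that period. Hence $v\le0.6$ during the period, and

$$0<x(4j+4)\le0.99^4\cdot0.46+0.6\,(1-0.99^3)<0.46.\tag{6}$$

1) The command $0$ is always passed. By (6), three samples out of four are modified forever.

2) If $\varphi(f(x',u),u,0)=0$ for all $x'\in(0,0.6)$ and $u\in[0,0.6]$, the same induction applies. Otherwise, fix a pair $(x',u)$ for which this fails. From any current state, some constant $c\in[0,0.6]$, applied for a large enough number $T$ of steps, leads exactly to $x'$. Let the operator issue $c$ for $T$ steps, then $u$, then $0$. At least one of these samples is modified.

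Repeating this construction gives a command that is not recovered. Its values lie in $[0,0.6]$, so it is $(0.03,20)$-admissible from $x(0)$ by Lemma 1.3. ∎

The first case contains the conventional CG and the scalar RG. The second contains Algorithm 1 of [5], with any solver whose output depends only on $x(t)$, $v(t-1)$ and $r(t)$. Recovery can therefore require both additional memory and the modification of commands that are safe at the moment.

## IV. Buffered Command Governor

A governor that has fallen out of step must bring the system to a state from which the command can be followed. It does not know which state this is, and the state will have moved by the end of the transfer. The first difficulty is handled by a bank of candidate responses. The second is handled by storing the commands that arrive during the transfer and replaying them with one sample in $k$ left out. Each omission acts as a disturbance of size at most $b$.

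We begin with the transfer.

**Lemma 2.** *Let A1–A4 hold. Then $Z$ is bounded. Moreover, for each $\eta>0$ there is $N$ such that, for every target $g\in\mathbb R^n$, every finite certified sequence can be extended by between $1$ and $N$ commands to a certified sequence whose final state $z$ satisfies*

$$\|z-g\|\le\eta+\operatorname{dist}(g,Z).\tag{7}$$

*Proof.* Let $0<\sigma\le\varepsilon$. For each $(x,v)\in P$, holding $v$ brings the state to distance less than $\sigma$ from $x_v$ at some time $t\ge1$. For fixed $t$, this condition is relatively open in $P$. By compactness, the first such time has a uniform bound $T(\sigma)$. The pair reached is again in $P$ by A3, so these visits recur with gaps of at most $T(\sigma)$.

By (2), the pair $(x(t),v(t-1))$ always lies on a constant-command response that started in $P$. Hence $Z$ lies in finitely many continuous images of $P$ and is bounded. Also, after any certified sequence, holding for between $1$ and $T(\sigma)$ steps brings the state within $\sigma$ of the current equilibrium.

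Choose a finite $\eta/2$-dense subset $Y$ of $Z$, and store a strictly certified sequence leading to each of its points. Choose a finite set $R'\subseteq R$ whose equilibria are $\varepsilon/2$-dense among all the $x_v$. Store a chain as in A4 from each point of $R'$ to $v_0$. Take $\sigma\le\varepsilon/2$ so small that:

- consecutive equilibria of every stored chain are at most $\varepsilon-\sigma$ apart;
- every stored sequence, started within $\sigma$ of $x_{v_0}$ with previous command $v_0$, satisfies (2) and ends within $\eta/2$ of its point of $Y$.

The second requirement can be met by continuity and strictness.

The extension is built as follows. Hold until the state is within $\sigma$ of its equilibrium. Switch to a point of $R'$ whose equilibrium is within $\varepsilon/2$ of the current one, and follow its chain to $v_0$. After each switch, hold until the state is within $\sigma$ of the new equilibrium. Every switch satisfies (2) by A3. Finally, run the stored sequence for the point of $Y$ nearest to $g$. The total length is uniformly bounded, and (7) holds. ∎

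Such an extension is called a *maneuver to $g$*. Fix $\delta>b$ and $k$, set $\eta=(\delta-b)/3$, and take $N$ from Lemma 2. Let $G$ be a maximal subset of $Z$ with pairwise distances greater than $\eta$. Every point of $Z$ is within $\eta$ of $G$, and a volume comparison gives

$$M:=|G|\le(1+2D/\eta)^n,\qquad D=\operatorname{diam}Z.\tag{8}$$

**Buffered CG.** The governor stores a queue of commands, initially empty. The state predicted after applying the whole queue from $x(t)$ is denoted by $z(t)$, so that $z(t)=x(t)$ when the queue is empty. The governor also stores an ordered *bank* of candidates. A bank started at time $s$ consists of the $M$ responses

$$g(t+1)=f(g(t),r(t)),\qquad g(s)\in G.$$

The first bank starts at $s=0$.

---

**Algorithm 1: Buffered CG at time $t$**

1. Accept $r(t)$ if $(z(t),r(t))\in P$. Otherwise reject it.
2. If $r(t)$ is rejected, discard the most recently selected candidate, if it is in the bank.
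3. If the bank is empty, start a new one with $s=t+1$.
4. Update the queue:
   - if $r(t)$ is rejected, select the first candidate $g$ in the bank and replace the queue by a maneuver from the current state to $g(t+1)$;
   - if $r(t)$ is accepted, the queue is nonempty and $k$ divides $t$, omit $r(t)$;
   - otherwise, append $r(t)$.
5. Remove the first element of the queue and apply it as $v(t)$.

---

In the *randomized* version, each bank receives an independent, uniformly random order. In addition, at every $t$, Step 2 discards all candidates $g$ for which $r$ is not $(b+\eta,k)$-admissible on $[s,t]$ from $g(s)$.

**Theorem 2.** *Let A1–A4 hold, let $\delta>b$, and let $v(t)$ be generated by either version of the Buffered CG. Then:*

1. *The constraints hold at all times, for every command.*
2. *On every interval, finite or infinite, on which $r$ is $(\delta,k)$-admissible, the number of modified samples is at most*
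$$B=(2M+1)\,kN.\tag{9}$$
*In particular, a command that is $(\delta,k)$-admissible on some $[t_0,\infty)$ is recovered.*
3. *For the randomized version, and a command and interval as in statement 2 fixed in advance, the expected number of modified samples is at most*
$$B'=(3+2\ln M)\,kN\le\big(3+2n\ln(1+2D/\eta)\big)\,kN.\tag{10}$$
4. *Let $w$ be any sequence that is $(\delta,k)$-admissible on $[0,\infty)$ from $x(0)$, possibly chosen with full knowledge of $r$. If $w$ differs from $r$ at $K$ instants that form $J$ intervals, then at most $K+JB$ samples are modified in total. For the randomized version and a fixed command, the expected total is at most $K+JB'$.*

*Proof.* 1) The commands applied so far, followed by the queue, always form a certified sequence. Indeed, maneuvers are certified, and $r(t)$ is appended only if $(z(t),r(t))\in P$.

2) The argument has three parts.

*Each rejection accounts for at most $kN$ modified samples.* After a rejection at time $t$, at most $N-1$ commands remain in the queue. Until the next rejection, the length does not increase, and a positive length drops by one at each multiple of $k$. When the queue is empty, an accepted command is applied immediately. Every modified sample therefore lies in $[t,t+(N-1)k]$, where $t$ is the most recent rejection.

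*A candidate $g$ is discarded at time $t'$ only if $r$ is not $(b+\eta,k)$-admissible on $[s,t']$ from $g(s)$.* For the additional rule of the randomized version this holds by definition. Suppose instead that $g$ was selected at $t$, that the next rejection occurs at $t'$, and that admissibility holds.

By Lemma 1.2, $g(t+1)\in Z$. Hence (7) gives $\|z(t+1)-g(t+1)\|\le\eta$. Step 5 does not change the predicted final state. For $t<j<t'$ we therefore have

$$z(j+1)=\begin{cases}f(z(j),r(j))&\text{if } r(j)\text{ is appended},\\ z(j)&\text{if } r(j)\text{ is omitted}.\end{cases}\tag{11}$$

An omitted command was accepted, so by (4) the second line differs from the first by at most $b$. Omissions occur only at multiples of $k$.

Consider the sequence equal to $g$ on $[s,t]$ and to $z$ on $[t+1,t']$. It is a disturbed response (3) whose disturbances sum to at most $b+\eta$ over any $k$ consecutive instants. Admissibility gives $(z(t'),r(t'))\in P$, which contradicts the rejection.

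*The rejections in an admissible interval use at most two banks.* Let $r$ be $(\delta,k)$-admissible on $I=[t_0,t_1]$ from $y\in Z$, and let a bank start at $s\in I$. Since $y(s)\in Z$, some candidate satisfies $\|g(s)-y(s)\|\le\eta$. By Lemma 1.1 and $\delta-\eta\ge b+\eta$, the command is $(b+\eta,k)$-admissible on $[s,t_1]$ from $g(s)$. This candidate is not discarded during $I$. Thus the selections made during $I$ come from the bank in use at $t_0$ and from at most one later bank.

Each rejection selects a candidate, and no candidate is selected twice. So $I$ contains at most $2M$ rejections. Adding the samples charged to the last rejection before $I$ gives (9).

3) By the second part above, every discard in the randomized version is also called for by the admissibility test. The starting times of the banks and the discard times of the candidates therefore depend only on $r$.

The candidate in position $i$ can be selected only if it strictly outlasts the $i-1$ candidates before it. By symmetry, this has probability at most $1/i$. Each bank thus supplies at most $\sum_{i=1}^M1/i\le1+\ln M$ selections on average. Using this in place of $M$ gives (10).

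4) Before $w$ first differs from $r$, the queue is empty and every command is accepted. The remaining instants at which $w=r$ form $J$ intervals. By Lemmas 1.1 and 1.2, $r$ is $(\delta,k)$-admissible on each of them. Apply statements 2 and 3. ∎

The bound (9) holds for every realized command, so the operator may react to the governor. It requires no incremental stability. A command may have several coexisting responses, as in jump resonance, and it is enough that one reachable response is robustly safe.

The next theorem shows that the margin need not be known, and that a single candidate suffices when the system forgets its initial state.

**Theorem 3.** *Let A1–A4 hold, and consider the deterministic Buffered CG.*

1. *Let the $j$-th bank use $k=j$ and $\eta=1/j$, with the corresponding $G$ and $N$. Then the governor recovers every command that is $(\delta,k)$-admissible on some $[t_0,\infty)$ for some $\delta>b$ and some $k$.*
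2. *Suppose that any two responses to the same $R$-valued command approach each other. Fix $\delta>b$ and $k$. Replace the bank by the ungoverned response $\xi(t+1)=f(\xi(t),r(t))$, $\xi(0)=x(0)$, which is never discarded. Let $r$ be $(\delta,k)$-admissible on $[t_0,\infty)$ from $y\in Z$, and choose $t^*\ge t_0$ with $\|\xi(t)-y(t)\|\le\eta$ for all $t\ge t^*$. Then at most $2kN$ samples are modified from $t^*$ on.*

*In both cases the constraints hold at all times.*

*Proof.* Safety follows as in Theorem 2.

1) Suppose that the $j$-th bank starts after $t_0$, with $j\ge k$ and $b+2/j\le\delta$. A $(\delta,k)$-admissible command is also $(\delta,j)$-admissible, so the proof of Theorem 2 shows that this bank never empties. There are therefore finitely many banks and finitely many rejections. After the last rejection the queue empties.

2) Suppose that a rejection occurs at $t\ge t^*$. Since $y(t+1)\in Z$, inequality (7) gives $\|z(t+1)-\xi(t+1)\|\le2\eta$, and hence $\|z(t+1)-y(t+1)\|\le3\eta$. By (11), $z$ then follows a disturbed response from $y(t+1)$, with disturbances summing to at most $3\eta+b=\delta$ over any $k$ consecutive instants. No further rejection occurs. This rejection and the last one before $t^*$ account for at most $2kN$ samples. ∎

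**Remark 1:** No optimization problem has to be solved exactly. Any solver may propose the maneuver in Step 4. Its proposal can be used if it satisfies (2), has length between $1$ and $N$, and ends within $\eta$ of the target. The maneuver of Lemma 2 is the fallback.

**Remark 2:** Between rejections, the governor of Theorem 3.2 needs one membership test and at most two evaluations of $f$ per sample. The general governor is far more expensive: it propagates $M$ candidates, and its randomized version also needs their disturbed reachable sets. The bounds (9) and (10) count modified samples and say nothing about computing time. In general, $N$ is obtained by compactness and is not explicit.

## V. Worst-Case Examples

The following systems satisfy A1–A4 with $P=O_\infty=\mathcal C$. The lower bounds thus apply to every method of enforcing the constraints, whatever its memory and computing power.

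**Theorem 4.**

1. *For every $c\in(0,1/2)$ there is a system on which each deterministic governor modifies all samples of some command that is $(cb,1)$-admissible on $[0,\infty)$.*
2. *For all integers $k\ge5$ and $L\ge5k$ there is a contracting linear system, with $n=2$, $\delta=2b$ and $N=O(kL)$, on which each deterministic governor modifies at least $k^2L/5=\Omega(kN)$ samples of some command that is $(\delta,k)$-admissible on $[0,\infty)$.*
3. *For every $n\ge2$ there is a system, with $D\le2$ and with $\delta>b$, $k$ and $N$ independent of $n$, having the following properties. Each deterministic governor modifies at least $2^{n-1}-1$ samples of some command on an interval where it is $(\delta,k)$-admissible. For each randomized governor, some such command, fixed in advance, has at least $(n-1)\ln2-1$ samples modified on average.*

*Proof.* 1) *Coarse sampling.* This is pursuit on a four-cycle [17]. Use the $\ell_1$ norm on $\mathbb R^2$, put $\delta=c/(1-c)<1$, and let

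$$f(x,v)=v,\qquad\mathcal C=\{(x,v):v\in\{\pm\tfrac12\}^2,\ \|x-v\|\le1+\delta\}.$$

The assumptions hold with $\varepsilon=1+\delta$. Moreover $b=1+\delta$, so $\delta=cb$, and $Z$ consists of the four vertices. At each step the state stays in place or moves to an adjacent vertex.

The command $r(t)=-x(t)$ is at distance $2$ from $x(t)$ and can never be applied. Its consecutive values are equal or adjacent vertices, so it is $(\delta,1)$-admissible from $y=r(0)$.

2) *Pursuit around an obstacle.* Use the Euclidean norm on $\mathbb R^2$, start at rest with $\|x(0)\|=L$, and let

$$f(x,v)=x+\frac{v-x}{k},\qquad\mathcal C=\{(x,v):\|v-x\|\le1,\ L-1\le\|v\|\le L+1\}.$$

Here $R$ is an annulus, $\varepsilon=1$, $b=1/k$ and $\eta=1/(3k)$.

We first bound $N$. On $\mathcal C$,

$$\|f(x,v)\|^2\ge(1-1/k)\|x\|^2+\big((L-1)^2-1\big)/k.$$

Reachable states therefore satisfy $(L-1)^2-1\le\|x\|^2\le(L+1)^2$, and lie within $1/(L-1)\le1/(4k)$ of $R$. It suffices to reach any point of $R$ within $1/(12k)$.

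Holding for $k$ steps at least halves $\|v-x\|$. So $v$ can be moved through $R$ in $O(L)$ increments of length at most $1/2$, each preceded by such a hold. A final hold of $\lceil k\ln(12k)\rceil$ steps completes the maneuver. Hence $N=O(kL)$.

The operator moves a point $y(t)$ on the circle of radius $L$, starting from $y(0)=-x(0)$. At each step it rotates $y(t)$ toward the direction of $-x(t)$, as far as possible but by at most $\alpha=(1-4/k)/(kL)$. The command

$$r(t)=y(t)+k\,\big(y(t+1)-y(t)\big)$$

generates this motion. It satisfies $\|r(t)-y(t)\|\le1-4/k$, and so lies in $R$. Such rotations are strictly certified, which shows that $y(0)\in Z$. By Lemma 1.3 with $\mu=4/k$ and $\rho=1-1/k$, the command is $(2b,k)$-admissible.

The governed state has norm at least $L-2$ and moves by at most $1/k$ per step. Its direction thus changes by at most $\alpha'=1/(k(L-3))$. The angle $\beta(t)$ between $y(t)$ and $-x(t)$ obeys

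$$\beta(t+1)\le\max\{\beta(t)-\alpha,0\}+\alpha',\qquad \beta(0)=0.$$

Since $0<\alpha'-\alpha\le5/(k^2L)$, we obtain $\beta(t)\le\alpha'+5t/(k^2L)<\pi/2$ for $0\le t\le k^2L/5$. At these instants $\|x(t)-y(t)\|\ge L$, so $r(t)$ cannot be applied.

3) *Coexisting responses.* Use the maximum norm. Write $x=(\theta,q)$ and $v=(a,u)$, with $q,u\in\mathbb R^{n-1}$. Start at the origin, and let

$$\theta^+=0.99\,\theta+0.01\,a,\qquad q_i^+=0.99\,q_i+0.01\operatorname{sat}\big(u_i+8|a-\theta|\,q_i\big),$$

where $\operatorname{sat}$ clips to $[-1,1]$. The constraints are $\|x\|\le2$, $\|v\|\le1$, and at least one of the following:

- (i) $|a-\theta|\le1/2$;
- (ii) $|q_i|\ge1/2$ for all $i$, and $u_iq_i\le0$ for some $i$.

Holding $v$ preserves the norm bounds and (i). If only (ii) holds, the saturation equals $\operatorname{sign}q_i$, and (ii) is preserved. Hence $\mathcal C=O_\infty$. The assumptions hold with $x_v=v$ and $\varepsilon=1/2$, and $b=0.03$. Take $\delta=0.05$ and $k=100$.

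The set $Z$ lies in the unit cube, and every point of the cube is an equilibrium. To approach one, move $a$ to its target in increments of at most $1/4$, holding before each increment until $|a-\theta|\le1/4$. Then set $u$ to its target and hold. The coordinates $q_i$ do not interact, so $N$ is independent of $n$.

At times $2j$ and $2j+1$, the operator issues the *block* $(1,p_j),(-1,p_j)$, where $p_j\in\{\pm1\}^{n-1}$. Suppose that a vertex $p^*$ is not used during the first $\ell$ blocks. Holding $(0,p^*)$ from the origin reaches a state $y=(0,\lambda p^*)\in Z$ with $0.9\le\lambda<1$. Along the response to these blocks from $y$, we have $|\theta|\le0.01$ and $0.9\le q_ip_i^*\le1$.

Within distance $\mu=0.1$ of this response, the saturations equal $p_i^*$ and (ii) holds. Lemma 1.3 applies with $\rho=0.99$. Since $0.1(1-0.99^{100})>\delta$, the command is $(\delta,k)$-admissible on these $\ell$ blocks.

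Call block $j$ a *match* if $p_j$ is the sign vector of the governed state $q(2j)$, with $\operatorname{sign}0=1$. A match cannot be applied unchanged. If it were, (i) would fail at one of its two instants, since $a$ changes by $2$ and $\theta$ by at most $b$. At that instant (ii) would require $|q_i|\ge1/2$ for all $i$. As $q$ moves by at most $b$ per step, its sign vector would be $p_j$, which contradicts the last part of (ii).

Against a deterministic governor, the operator plays $2^{n-1}-1$ matches in a row. Some vertex remains unused, and the first bound follows.

Against a randomized governor, put $Q=2^{n-1}$ and draw the $p_j$ independently and uniformly. Let $\tau$ be the number of blocks needed for all vertices to appear, so that $\mathbb E\tau=Q\sum_{i=1}^Q1/i$. Given the past, each block is a match with probability $1/Q$. The expected number of matches among the first $\tau$ blocks is therefore $\mathbb E\tau/Q\ge\ln Q$.

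The first $\tau-1$ blocks leave a vertex unused and contain at least $\ln Q-1$ matches on average. Some fixed realization of the command attains this average. ∎

For the third family, (9) is $2^{O(n)}$ and (10) is $O(n)$. The optimal worst-case number of modified samples is therefore $2^{\Theta(n)}$ for deterministic governors and $\Theta(n)$ for randomized ones. The examples treat the factors of (9) separately, and we do not claim that one system attains their product.

## VI. Concluding Remarks

For nonlinear systems satisfying A1–A4, a governor can hand control back without preview whenever the command is robustly admissible from some reachable state, with a margin larger than the motion of the state in one sample. The hold logic of the existing schemes provides safety. A queue and a bank of candidate responses provide recovery, which in general neither the conventional CG nor a feedback of the current state and the last command can achieve. Invariance, convexity and exact optimization are not needed.

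The analysis assumes an exact model. Disturbances acting on the governed system, and the efficient construction of maneuvers for specific plants, are not treated here.
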